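# On the price of a fixed stability center in level regularization of multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The normal-level decomposition of van Ackooij, de Oliveira and Song can be run with a stability center that never moves. We ask whether well-chosen level parameters can make up for this. We consider $T\ge3$ stages, convex $L$-Lipschitz costs, fixed state sets of radius $D$, and an accuracy $\epsilon\le LD/100$. With the Euclidean norm and unrestricted dimension, the best level rule needs $(\Theta(LD/\epsilon))^{2^T-2}$ iterations of nested decomposition in the worst case over problems and dual solutions. The constants in the base are absolute. The lower bound holds for all sequences of levels on a single instance and, in sufficiently high dimension, for any prescribed norms. If the center follows the previous trial point, a suitable level rule reduces the exponent to $2(T-1)$. We also show that, with a fixed center and the Euclidean norm, about $\log_2 n$ stages suffice to make every level rule exponential in the state dimension $n$ at constant accuracy.

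**Keywords** Normal solution · Level method · Nested decomposition · SDDP algorithm · Iteration complexity

## 1 Introduction

Multistage stochastic programs arising in energy planning and finance are commonly solved by *nested decomposition* (ND) [5] or by its sampling counterpart, *stochastic dual dynamic programming* (SDDP) [17]. A forward step produces trial points, and a backward step adds cuts at these points to lower models of the cost-to-go functions. Both methods inherit the instability of Kelley's method [10]. Their general complexity bounds are exponential in the state dimension [11,14,20], and Zhang and Sun [20] show that this behavior can occur.

For two stages, level methods [15] need only $O(\epsilon^{-2})$ iterations in any dimension. They project a *stability center* onto a level set of the model, and the choice of this center hardly matters for the estimate [4]. For more stages, several regularized forward steps use earlier trial points as centers [1,9,18]. Such centers are awkward to maintain, since good decisions vary from one node of the scenario tree to another.

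Van Ackooij, de Oliveira and Song [19] proposed a way around this difficulty. At each stage they take the least-norm point of a level set of the model, or the least-norm minimizer (the *normal solution*) if that set is empty. The backward step is unchanged. The center can stay at the origin throughout, so that only one scalar, the level, has to be chosen in each subproblem. They give heuristic level rules, report good results with the zero center, and leave other rules and a complexity analysis for future work.

This raises a question that does not depend on any particular heuristic: *can level parameters, chosen as well as possible, do the work of a moving center?* We show that for three or more stages they cannot, and we determine the loss. For Lipschitz costs and fixed bounded state sets (assumptions A1–A2 below), we obtain the following iteration counts.

| Center and norm | Levels | Iterations | Result |
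|---|---|---|---|
| fixed, any norm | every sequence | more than $(LD/(50\epsilon))^{2^T-2}-2$ | Proposition 1 |
| fixed, Euclidean | every sequence | at least $2^{\min\{2^{T-4},\lfloor n/14\rfloor\}}$ | Proposition 2 |
| fixed, Euclidean | an explicit rule | at most $(2200\,LD/\epsilon)^{2^T-2}$ | Proposition 3 |
| previous trial point, Euclidean | an explicit rule | at most $(1+320\,T^3(LD/\epsilon)^2)^{T-1}$ | Proposition 4 |

The first row requires $T\ge3$, $\epsilon\le LD/100$ and high dimension. The second requires $T\ge6$, $n\ge42$ and $\epsilon<LD/48$, and the third requires $\epsilon\le LD$. The lower bounds use linear programs with one scenario, so they apply to ND and SDDP alike. They allow the levels to be chosen with full knowledge of the instance, and they assume one tie-breaking convention for cuts computed exactly at the center. The upper bounds concern ND on any finite tree. For $T=3$, the comparison is between $\epsilon^{-6}$ with a fixed center and $\epsilon^{-4}$ with a moving one.

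The closest earlier work is by Barros, Guigues, Liang and Monteiro [3]. For deterministic problems with $\mu$-strongly convex stage costs, they prove the dimension-free bound $(O(L^2T/(\mu\epsilon)))^{2^{T-1}-1}\log(1/\epsilon)$. Barros and Guigues [2] treat strongly convex stochastic problems. Adding a quadratic perturbation to both steps, as in [3], gives $(O(TLD/\epsilon))^{2^T-2}\log(1/\epsilon)$ for deterministic problems of our class.

The exponent in Proposition 3 is thus already present in [3], and our proof uses a recursion between the displacements of consecutive stages like their Lemma 3.3. Proposition 3 removes the logarithm and the factor $T$ from the base, covers scenario trees, and keeps the ordinary backward step. Our main contribution is the pair of lower bounds. We know of no earlier lower bound for a regularized forward step that holds for every choice of its parameters.

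Section 2 fixes the setting, and Sect. 3 gives two lemmas on level subproblems. Section 4 proves the lower bounds and Sect. 5 the upper bounds. Section 6 discusses the scope of the results.

## 2 Preliminaries on multistage programs and normal-level decomposition

Consider a finite scenario tree with $T\ge2$ stages. A node $\nu$ has parent $\nu^-$, children $\mathcal C(\nu)$ and conditional probability $\pi_\nu$. The dynamic programming equations are

$$
Q_\nu(x^-)=\min_{x\in X_\nu} f_\nu(x^-,x)+\mathcal Q_\nu(x),\qquad
\mathcal Q_\nu=\sum_{\nu'\in\mathcal C(\nu)}\pi_{\nu'}Q_{\nu'} , \tag{1}
$$

with $\mathcal Q_\nu=0$ at the leaves. At the root the argument $x^-$ is absent, and the optimal value is $z^*$. When there is one scenario, we index the nodes by $t=1,\dots,T$.

Throughout, $\|\cdot\|$ is the Euclidean norm. We make two assumptions.

- **A1.** Each $X_\nu\subset\mathbb R^n$ is a nonempty polytope contained in the ball of radius $D$ around a given point $\hat x_\nu$.
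- **A2.** Each $f_\nu$ is jointly convex and piecewise linear on the whole space, and is $L$-Lipschitz in each argument.

With epigraph variables, (1) is a multistage stochastic linear program with complete recourse. As in the implementation of [19], only the state variables $x$ are regularized.

Each non-leaf node holds a model $\check{\mathcal Q}_\nu\le\mathcal Q_\nu$, which is initially a constant. At the leaves $\check{\mathcal Q}_\nu=0$. Replacing $\mathcal Q_\nu$ by $\check{\mathcal Q}_\nu$ in (1) defines a function $\underline Q_\nu\le Q_\nu$. Both functions are convex and $L$-Lipschitz. Iteration $k$ of the method of [19] consists of two steps.

*Forward step* Visit the nodes from the root to the leaves, and put

$$
F_\nu=f_\nu(x_{\nu^-},\cdot)+\check{\mathcal Q}_\nu,\qquad m_\nu=\min_{X_\nu}F_\nu .
$$

At a leaf, let $x_\nu$ minimize $F_\nu$. At a node of stage $t<T$, choose a level $\ell_\nu\in[-\infty,+\infty]$ and let $x_\nu$ solve

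$$
\min_{x\in X_\nu} N_t(x-\hat x_\nu)\quad\text{s.t.}\quad F_\nu(x)\le\max\{\ell_\nu,m_\nu\}, \tag{2}
$$

where $N_t$ is a given norm. The expected cost $\overline z^k$ of these decisions is an upper bound on $z^*$.

*Backward step* For $t=T-1,\dots,1$ and each node $\nu$ of stage $t$, add to $\check{\mathcal Q}_\nu$ a linearization at $x_\nu$ of $\sum_{\nu'}\pi_{\nu'}\underline Q_{\nu'}$, computed with the updated models of the children. Its slope may be any subgradient. The updated optimal value $\underline z^k$ at the root is a lower bound on $z^*$.

We write $\mathtt{Gap}^k=\min_{i\le k}\overline z^i-\underline z^k$. The centers are *fixed* if $\hat x_\nu$ is the point of A1 in every iteration.

The upper bounds below hold for every choice of subgradients. The lower bounds hold for every choice that satisfies the following convention.

- **(C)** If $x_\nu=\hat x_\nu$ and zero is a subgradient there, the cut with zero slope is taken.

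For example, least-norm subgradients satisfy (C).

**Remark 1** The choice $\ell_\nu=-\infty$ gives normal solutions. Moreover, a minimizer $x$ of $F_\nu+N_t(\cdot-\hat x_\nu)^2/(2\tau)$ over $X_\nu$ solves (2) with $\ell_\nu=F_\nu(x)$. A lower bound for all levels therefore also covers quadratic regularization of the forward step around fixed centers, with arbitrary prox-parameters $\tau$.

## 3 Normal solutions of level subproblems

In this section $X$ is a polytope, $F$ is a finite convex function, $N$ is a norm, and we study the single problem

$$
\min_{x\in X}N(x)\quad\text{s.t.}\quad F(x)\le\max\{\ell,\min_X F\}. \tag{3}
$$

The first lemma describes a situation in which the level controls the length of the solution but has no effect on its direction. It is proved in the appendix.

**Lemma 1** *Let $X=\operatorname{conv}(\{0,u\}\cup V)$ with $V$ finite. Let $p$ be a linear form with $p(u)>0$ and*

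$$
\frac{p(v)}{p(u)}\le\frac{\langle u,v\rangle}{\|u\|^2}\qquad\text{for all }v\in V. \tag{4}
$$

*Let $a\in[0,1]$. Suppose that $F(x)\ge\max\{0,p(au-x)\}$ on $X$, with equality on the segment $[0,au]$.*

(a) *If $N=\|\cdot\|$, then for every $\ell$ the solution of (3) is unique and lies in $[0,au]$.*

(b) *If the inequalities (4) are strict, there is $\eta>0$, depending only on $u$, $V$ and $p$, such that the same conclusion holds whenever $\|\cdot\|\le N\le(1+\eta)\|\cdot\|$.*

The second lemma bounds the displacement of the solution when the function changes.

**Lemma 2** *Let $N=\|\cdot\|$, let $\|x\|\le D$ on $X$, and let $\delta>0$. Let $F,F'$ be convex functions with minima $m,m'$ on $X$, and suppose that $F\le F'+\eta$ on $X$. If $x$ and $x'$ solve (3) for $(F,m+\delta)$ and $(F',m'+\delta)$, respectively, then*

$$
\|x'-x\|^2\le\|x'\|^2-\|x\|^2+\frac{D^2}{\delta}\,(m'-m+\eta).
$$

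*Proof* Slater's condition and strong convexity give a multiplier $\lambda\ge0$ such that

$$
\|z\|^2+\lambda\,(F(z)-m-\delta)\ge\|x\|^2+\|z-x\|^2\qquad\text{for all }z\in X.
$$

Taking for $z$ a minimizer of $F$ shows that $\lambda\le D^2/\delta$. Now take $z=x'$. We have $F(x')-m-\delta\le m'-m+\eta$, and the right-hand side is nonnegative because $F\le F'+\eta$. We may therefore replace $\lambda$ by $D^2/\delta$. □

A perturbation of size $\eta$ may thus move the solution by an amount of order $\sqrt{\eta/\delta}$. Square-root sensitivity of projections is classical [6]. We next show that it can compound through all the stages, in every iteration, whatever the levels.

## 4 Lower bounds for arbitrary level parameters

### 4.1 Dependence on the accuracy

**Proposition 1** *Let $T\ge3$, $0<\epsilon\le LD/100$ and $R=(LD/(50\epsilon))^{2^T-2}$. There is $n_0$ with the following property. For all $n\ge n_0$, all norms $N_1,\dots,N_{T-1}$ on $\mathbb R^n$ and all fixed centers, there is a one-scenario problem satisfying A1–A2, with zero initial models, on which every run obeying (C) satisfies*

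$$
\underline z^k<z^*-\epsilon\quad\text{and}\quad\overline z^k>z^*+\epsilon\qquad\text{for all }k\le R-2,
$$

*whatever the level parameters. If all the norms are Euclidean, $n\ge2R+1$ suffices.*

As in the classical lower bounds of nonsmooth optimization [16], the instance reveals one affine piece per iteration. Its first stage acts as a counter whose successive positions are very close together. Each later stage magnifies their distance. The last stage then returns a cut whose only effect is to advance the counter by one.

*Proof* By translation we take all centers to be zero. By scaling the states and the costs we take $L=2$ and $D=5$. Put $\gamma=5\epsilon\le1/2$, so that $R=\gamma^{-(2^T-2)}$. Steps 1–5 treat the Euclidean norm, and Step 6 treats the other norms.

*Step 1: the instance.* Define

$$
\rho_t=\gamma^{2^{T-t}-1}\quad(1\le t\le T-1),\qquad\text{so that}\qquad \rho_{T-1}=\gamma,\quad\rho_{t-1}=\gamma\rho_t^2,\quad\rho_1^{-2}=R.
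$$

Let $K$ be the largest integer smaller than $R$, and let $h=K^{-1/2}$. Then $K\ge63$ and $\rho_1^2<1/K$. States are written $x=(b,w,y)\in\mathbb R\times\mathbb R^K\times\mathbb R^K$. For $k=1,\dots,K$ put

$$
r_k=2+\frac{k-1}{K},\qquad w^k=h(e_k+\dots+e_K),\qquad u_t^k=(r_k,\;w^k,\;\rho_te_k),
$$

where the $e_k$ are the unit vectors. Define the linear forms

$$
c_0=0,\qquad c_j(x)=h(w_1+\dots+w_j)\quad(1\le j\le K),\qquad \mu(x)=\frac{b+c_K(x)}{3}.
$$

They have norm at most one, and

$$
c_j(u_t^k)=\frac{(j-k+1)_+}{K},\qquad \mu(u_t^k)=1,\qquad \|u_t^k\|\ge2. \tag{5}
$$

Let $\Sigma_t=\operatorname{conv}\{0,u_t^1,\dots,u_t^K\}$ and $E=\{4\}\times[-2h,2h]^K\times\{0\}$. The state sets are

$$
X_1=\Sigma_1,\qquad X_t=\operatorname{conv}(\Sigma_t\cup E)\quad(2\le t\le T-1),\qquad X_T=\{0\}.
$$

For $2\le t\le T-1$, let $\Lambda_t(b,w,y)=(b,w,\rho_ty/\rho_{t-1})$. This map sends $u_{t-1}^k$ to $u_t^k$. Put

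$$
p_t^j(x)=\frac{\langle u_t^j,x\rangle+\rho_ty_j-\rho_t^2\mu(x)}{\|u_t^j\|},\qquad
g_t=\max\{c_0,\dots,c_K,\;\mu,\;p_t^1,\dots,p_t^K\}.
$$

The costs are

$$
\begin{aligned}
f_1(x)&=\gamma\,(1-\mu(x)),\\
f_t(x,x')&=\gamma\,g_t(\Lambda_tx-x')\qquad(2\le t\le T-1),\\
f_T(x,x')&=\max\Big\{0,\;\tfrac\gamma2\mu(x),\;\max_{1\le j\le K}\big(y_j+\gamma c_j(x)\big)\Big\},
\end{aligned}
$$

where $x=(b,w,y)$. The costs of stages $2,\dots,T$ are nonnegative, so zero is a valid initial model.

All feasible states have norm at most $\sqrt{20}<5$. The linear forms in $g_t$ have norm at most $2$. The only nonzero $y$-coefficient of $\gamma\,p_t^j\circ\Lambda_t$ is $2\gamma\rho_t^2/(\rho_{t-1}\|u_t^j\|)\le1$. Hence each cost is Lipschitz in each argument with constant at most $1+2\gamma\le2$, and A1–A2 hold.

*Step 2: the functions seen by the backward step.* For $0\le i\le K$ define

$$
\Gamma_i=\gamma\max\{c_0,\dots,c_i\},\qquad
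\Gamma_i^+(x)=\max\big(\{0\}\cup\{y_j+\gamma c_j(x):1\le j\le i\}\big).
$$

We claim that, for $2\le t\le T-1$,

$$
\check{\mathcal Q}_t\in\{\Gamma_i,\Gamma_i^+\}\quad\Longrightarrow\quad \underline Q_t=\Gamma_i\ \text{ on a neighborhood of }\Sigma_{t-1}. \tag{6}
$$

Since $y\ge0$ on $X_t$, both models are at least $\Gamma_i$ on $X_t$. Also $f_t(x,x')\ge\gamma c_j(x)-\gamma c_j(x')$ for every $j$. Therefore $\underline Q_t\ge\Gamma_i$ everywhere.

For the converse, let $x=(b,w,y)\in\Sigma_{t-1}$ and $x'=(4,w,0)$. Then

$$
\Lambda_tx-x'=(b-4,0,\tilde y),\qquad b-4\le-1,\qquad 0\le\tilde y_j\le\rho_t .
$$

At this vector all the $c_j$ vanish and $\mu$ is negative. The numerator of $p_t^j$ equals

$$
(r_j-\rho_t^2/3)(b-4)+2\rho_t\tilde y_j\le-\tfrac{23}{12}+\tfrac12<0 .
$$

Moreover, $w$ is interior to $[-2h,2h]^K$. For all $x$ near $\Sigma_{t-1}$ we thus have $x'\in E$, $f_t(x,x')=0$ and $\check{\mathcal Q}_t(x')=\Gamma_i(x)$. This proves (6).

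*Step 3: the optimal value.* Along any feasible trajectory,

$$
f_1\ge\tfrac\gamma2(1-\mu(x_1)),\qquad f_t\ge\tfrac\gamma2(\mu(x_{t-1})-\mu(x_t)),\qquad f_T\ge\tfrac\gamma2\mu(x_{T-1}).
$$

Summing gives $z^*\ge\gamma/2$. Now take $x_1=u_1^K$ and $x_t=(4,w^K,0)$ for $2\le t\le T-1$. Only the last cost is nonzero, and it equals $\gamma(4+1/K)/6$. Hence

$$
\gamma/2\le z^*\le3\gamma/4. \tag{7}
$$

*Step 4: the forward step.* For $1\le k\le K$, say that the method is in *position* $k$ if

$$
\check{\mathcal Q}_1=\dots=\check{\mathcal Q}_{T-2}=\Gamma_{k-1},\qquad \check{\mathcal Q}_{T-1}=\Gamma_{k-1}^+ .
$$

It starts in position 1. In position $k$, every model is nonnegative and vanishes on $[0,u_t^k]$. We claim that, whatever the levels, the trial points have the form

$$
x_t=a_tu_t^k,\qquad 1\ge a_1\ge\dots\ge a_{T-1}\ge0. \tag{8}
$$

At the first stage, apply Lemma 1 with $u=u_1^k$, $a=1$ and $p=\gamma(\mu-c_{k-1})$. The hypothesis on $F=f_1+\Gamma_{k-1}$ follows from (5). Since $p(u_1^j)/p(u)=1-(k-j)_+/K$, the strict form of (4) reads

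$$
\langle u,u_1^j-u\rangle>-\|u\|^2\,\frac{(k-j)_+}{K}\qquad(j\ne k).
$$

For $j>k$, the left-hand side is $(r_k-1)(j-k)/K-\rho_1^2>0$. For $j<k$, it is $-r_k(k-j)/K-\rho_1^2>-4(k-j)/K$, and $\|u\|^2\ge4$. Thus $x_1\in[0,u_1^k]$. The minimum of $F$ is zero, so the lower bound is zero in every position.

Now let $2\le t\le T-1$, and suppose that $x_{t-1}=a_{t-1}u_{t-1}^k$. The form $\rho_ty_j-\rho_t^2\mu(x)$ vanishes at $u_t^j$. It is negative at $u_t^i$ for $i\ne j$, and also on $E$, where $\mu\ge2/3$. This has two consequences.

First, (4) holds strictly for $u=u_t^k$ and $p=\gamma p_t^k$, with $V$ consisting of the other $u_t^i$ and the vertices of $E$. Second, by the Cauchy–Schwarz inequality and (5),

$$
g_t(u_t^k)=p_t^k(u_t^k)=\|u_t^k\|. \tag{9}
$$

Hence $F(x)=\gamma g_t(a_{t-1}u_t^k-x)+\check{\mathcal Q}_t(x)$ satisfies the hypothesis of Lemma 1 with $a=a_{t-1}$. This proves (8).

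By (9), the cost of the trajectory (8) is

$$
\gamma(1-a_1)+\gamma\sum_{t=2}^{T-1}(a_{t-1}-a_t)\|u_t^k\|+\gamma\Big(1+\frac1K\Big)a_{T-1}\ \ge\ \gamma. \tag{10}
$$

*Step 5: the backward step.* Let the method be in position $k<K$.

Suppose that $a_{T-1}>0$. At $x_{T-1}$, the piece $y_k+\gamma c_k$ of $f_T$ has value $\gamma(1+1/K)a_{T-1}$, and every other piece has value at most $\gamma a_{T-1}$. The cut is therefore unique, and $\check{\mathcal Q}_{T-1}$ becomes $\Gamma_k^+$. All the $a_t$ are positive, so $\gamma c_k$ is the only active piece of $\Gamma_k$ at each $x_t$. Applying (6) successively for $t=T-1,\dots,2$ shows that every earlier model receives the cut $\gamma c_k$. The method passes to position $k+1$.

Suppose that $a_{T-1}=0$. By (C), the cut added at stage $T-1$ is zero. By (6), every other cut is a linearization of $\Gamma_{k-1}$. No model changes.

The position thus increases by at most one per iteration. For all iterations $i\le K-1$ we get $\underline z^i=0$ and, by (10), $\overline z^i\ge\gamma$. Since $K-1\ge R-2$ and $\epsilon=\gamma/5$, the assertion follows from (7).

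*Step 6: other norms.* Step 4 used Lemma 1 for finitely many triples $(u,V,p)$, always with strict inequalities. Let $\eta>0$ be valid in part (b) for all of them.

We use Dvoretzky's theorem [7]: given $d$ and $\eta>0$, there is $n_0$ such that, for every norm $N$ on $\mathbb R^n$ with $n\ge n_0$, some positive multiple of $N$ lies between $\|\cdot\|$ and $(1+\eta)\|\cdot\|$ on some subspace of dimension $d$.

Apply it to each $N_t$ with $d=2K+1$. Identify the resulting subspace with $\mathbb R^{2K+1}$ by a Euclidean isometry, and place $X_t$ in it. Extend the costs by composing them with the orthogonal projections onto these subspaces. Assumptions A1–A2 are preserved, and multiplying $N_t$ by a constant does not change (2). Steps 2–5 now apply with part (b) of Lemma 1 in place of part (a). □

**Remark 2** Even an optimal center does not speed up the computed lower bounds. Replace $\frac\gamma2\mu$ by $\gamma\mu$ in $f_T$. The telescoping sum of Step 3 then gives $z^*=\gamma$, and this value is attained by the trajectory of centers. Steps 4 and 5 are unchanged, so $\underline z^k=0$ for all $k\le R-2$.

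**Remark 3** It does not help to run several forward passes with different levels before each backward step. All of them have the form (8) with the same $k$, and the position still increases by at most one.

### 4.2 Dependence on the dimension

The dimension of the preceding instance exceeds the number of iterations that it forces. This leaves open whether some level rule is polynomial in $n$ at fixed accuracy. The next result excludes this for the Euclidean norm.

**Proposition 2** *Let $T\ge6$, $n\ge42$ and $d=\min\{2^{T-4},\lfloor n/14\rfloor\}$. Let the norms be Euclidean and the centers fixed. There is a one-scenario problem in $\mathbb R^n$ satisfying A1–A2, with zero initial models, on which every run obeying (C) satisfies*

$$
\underline z^k\le z^*-LD/48\qquad\text{for all }k<2^d,
$$

*whatever the level parameters.*

We replace the unit vectors by nearly orthogonal ones and use a binary counter. The counter is driven by the known inequalities describing the lexicographic order on binary vectors [13].

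*Proof* We take zero centers, $L=3$ and $D=2$.

*Step 1: the counter.* Let $K=2^d$, and list $\{0,1\}^d$ in lexicographic order as $\beta^1,\dots,\beta^K$. For $k<K$, let $i$ be the position of the last 1 in $\beta^{k+1}$, and put

$$
I_k=\{i\}\cup\{l<i:\beta_l^{k+1}=0\},\qquad \chi_k(\beta)=1-\sum_{l\in I_k}\beta_l .
$$

The vector $\beta^k$ vanishes on $I_k$, whereas every later vector has a 1 in $I_k$. Thus

$$
\chi_k\le1\ \text{on }\{0,1\}^d,\qquad\chi_k(\beta^k)=1,\qquad\chi_k(\beta^j)\le0\quad(j>k). \tag{11}
$$

Let $\sigma(\beta)=\sum_l4^{-l}\beta_l$, and fix $k\le K$. For each $i$ with $\beta_i^k=1$, define $j(i)<k$ by $\beta^{j(i)+1}=(\beta_1^k,\dots,\beta_i^k,0,\dots,0)$. Put

$$
H_k=\sum_{i:\,\beta_i^k=1}2\cdot4^{-i}\chi_{j(i)} .
$$

Then $H_k(\beta^k)=0$. Collecting coefficients and using $\sum_{i>l}2\cdot4^{-i}\le\frac23 4^{-l}$, we obtain for every binary $\beta\ne\beta^k$

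$$
\sigma(\beta)-\sigma(\beta^k)+H_k(\beta)\ \ge\sum_{l:\,\beta_l^k=1}4^{-l}(1-\beta_l)+\sum_{l:\,\beta_l^k=0}\tfrac13 4^{-l}\beta_l\ \ge\ \tfrac13 4^{-d}. \tag{12}
$$

*Step 2: the instance.* Choose unit vectors $v^1,\dots,v^K\in\mathbb R^{12d}$ with $\langle v^j,v^k\rangle\le1/2$ for $j\ne k$. They exist: by Hoeffding's inequality, independent normalized random sign vectors fail with probability at most $K^2e^{-12d/8}<1$.

Let $\rho_{T-1}=1/2$ and $\rho_{t-1}=\rho_t^2$. Then $\rho:=\rho_1=2^{-2^{T-2}}\le16^{-d}$.

First-stage states are written $(b,r,w,y)$ and have dimension $2+13d\le n$. Later states are written $(b,y)$, and unused coordinates are set to zero. Put $r_k=1+\rho\,\sigma(\beta^k)/d$ and

$$
u_1^k=(1,\;r_k,\;\rho\beta^k,\;\rho v^k),\qquad u_t^k=(1,\;\rho_tv^k)\quad(2\le t\le T-1).
$$

With $\Sigma_t=\operatorname{conv}\{0,u_t^1,\dots,u_t^K\}$, let

$$
X_1=\Sigma_1,\qquad X_t=\operatorname{conv}(\Sigma_t\cup\{(2,0)\})\quad(2\le t\le T-1),\qquad X_T=\{0\}.
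$$

For $k<K$, define on first-stage states

$$
\omega_k=\frac{1+1/k}{2d},\qquad c_k(x)=\omega_k\Big(\rho b-\sum_{l\in I_k}w_l\Big),\qquad \Gamma_k=\max\{0,c_1,\dots,c_k\},
$$

and put $\Gamma_0=0$. Note that $c_k(u_1^j)=\omega_k\rho\,\chi_k(\beta^j)$.

For $2\le t\le T-1$, let $\Lambda_tx=(b,\rho_ty/\rho_{t-1})$ and $g_t(x)=\max\{0,\,b,\,\max_j\langle u_t^j,x\rangle\}$. The costs are

$$
\begin{aligned}
f_1(x)&=1-b,\\
f_2(x,x')&=\Gamma_{K-1}(x)+g_2(\Lambda_2x-x'),\\
f_t(x,x')&=g_t(\Lambda_tx-x')\qquad(3\le t\le T-1),\\
f_T(x,x')&=\max\big\{0,\;b/8,\;\max_jq_j(x)\big\},\qquad q_j(x)=\langle v^j,y\rangle-b/4 .
\end{aligned}
$$

All feasible states have norm at most 2. The terms involving $g_t$ are $\sqrt2$-Lipschitz in each argument, and $\|c_k\|\le\sqrt{d+1}/d<1$. So A1–A2 hold. Telescoping in $b$, as in Step 3 of the previous proof, gives $z^*\ge1/8=LD/48$.

*Step 3: the forward step.* Say that the method is in position $k$ if

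- $\check{\mathcal Q}_1=\Gamma_{k-1}$;
- $\check{\mathcal Q}_t=0$ for $2\le t\le T-2$;
- $\check{\mathcal Q}_{T-1}$ is the maximum of zero and some of the $q_j$ with $j<k$.

In position $k$, each model is nonnegative and vanishes on $[0,u_t^k]$. We show that (8) holds again.

At the first stage, put $u=u_1^k$ and

$$
c=\sum_{i:\,\beta_i^k=1}\lambda_ic_{j(i)},\qquad \lambda_i=\frac{2\cdot4^{-i}\,r_k}{d\,\omega_{j(i)}\|u\|^2}.
$$

Since $d\,\omega_j>1/2$ and $r_k/\|u\|^2\le r_k/(1+r_k^2)\le1/2$, we have $\sum_i\lambda_i<1$. Hence $c\le\Gamma_{k-1}$. Also $\|u\|^2c(u_1^j)=\rho r_kH_k(\beta^j)/d$, and in particular $c(u)=0$.

Therefore $F=f_1+\Gamma_{k-1}$ satisfies the hypothesis of Lemma 1 with $a=1$ and $p(x)=b-c(x)$. Condition (4) follows from (12), because for $j\ne k$

$$
\langle u,u_1^j\rangle-\|u\|^2p(u_1^j)=\langle u,u_1^j-u\rangle+\|u\|^2c(u_1^j)\ \ge\ \frac{\rho\,4^{-d}}{3d}-(d+2)\rho^2>0 .
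$$

The last inequality uses $\rho\le16^{-d}$ and $3d(d+2)<4^d$ for $d\ge3$. Thus $x_1\in[0,u_1^k]$, and the lower bound is zero in every position.

At stage $2\le t\le T-1$, apply Lemma 1(a) with $u=u_t^k$, $a=a_{t-1}$ and $p=\langle u_t^k,\cdot\rangle$. Its hypotheses hold because $g_t(u_t^k)=p(u_t^k)$. At stage 2, the constant $\Gamma_{K-1}(x_1)$ only shifts the level. This proves (8).

*Step 4: the backward step.* Let $k<K$. If $a_{T-1}>0$, then $q_k$ is the only active piece of $f_T$ at $x_{T-1}$, and it is the new cut. Otherwise the cut is zero by (C).

For $x$ near $\Sigma_{t-1}$, the decision $x'=(2,0)$ makes both $g_t(\Lambda_tx-x')$ and the model of stage $t$ vanish. Going backward, we find that $\underline Q_t=0$ near $\Sigma_{t-1}$ for $t=T-1,\dots,3$, so the intermediate models remain zero. Likewise, $\underline Q_2=\Gamma_{K-1}$ near $\Sigma_1$.

If $a_1>0$, then $c_k$ is the only active piece of $\Gamma_{K-1}$ at $x_1$, by (11) and because the $\omega_j$ decrease strictly. The method passes to position $k+1$. If $a_1=0$, all trial points are zero, and by (C) nothing changes.

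After fewer than $K$ iterations the method is therefore still in one of the positions $1,\dots,K$, and its lower bound is zero. □

In particular, if $n\ge42$ and $T\ge1+\log_2n$, every level rule needs at least $2^{\lfloor n/14\rfloor}$ iterations on this instance for any $\epsilon<LD/48$. The instance has exponentially many affine pieces. The statement concerns the state dimension and is not a bound in terms of input length.

## 5 Level rules with dimension-free guarantees

In this section the norms are Euclidean and the finite scenario tree is arbitrary.

### 5.1 An optimal rule for fixed centers

The following rule places each level slightly above the optimal value $m_\nu$ of the current subproblem. It does not require knowledge of $L$ or $D$.

**Algorithm 1** Normal-level ND with fixed centers.

- **Step 0: initialization.** Perform two iterations with all levels equal to $-\infty$.
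- **Step 1: new phase.** Let $G$ be the current value of $\mathtt{Gap}$. If $G\le\epsilon$, stop. Otherwise put $\delta_t=2^{-(T-t)-2}G$ for $t<T$.
- **Step 2: iterations.** Iterate with $\ell_\nu=m_\nu+\delta_t$ at the nodes of stage $t$ until $\mathtt{Gap}\le G/2$. Then return to Step 1.

**Proposition 3** *Assume A1–A2, $T\ge2$ and $0<\epsilon\le LD$. With Euclidean norms, Algorithm 1 stops after at most $(2200\,LD/\epsilon)^{2^T-2}$ iterations, whatever the dimension and the number of scenarios.*

*Proof* We take zero centers. Superscripts on $F_\nu$, $m_\nu$, $x_\nu$ and $\check{\mathcal Q}_\nu$ indicate the forward step in which they are used. Put $\Delta_\nu^k=\|x_\nu^{k+1}-x_\nu^k\|$, and let $\mathbb E_t$ denote the expectation over the nodes of stage $t$.

*Step 1: displacements bound the gap.* The cut added at $\nu$ in iteration $k$ is tangent at $x_\nu^k$ to an $L$-Lipschitz function whose value at $x_\nu^{k+1}$ is $\sum_{\nu'}\pi_{\nu'}m_{\nu'}^{k+1}$. Hence

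$$
\check{\mathcal Q}_\nu^{k+1}(x_\nu^{k+1})\ge\sum_{\nu'}\pi_{\nu'}m_{\nu'}^{k+1}-2L\Delta_\nu^k .
$$

By the level constraint, the cost paid at $\nu$ in iteration $k+1$ is therefore at most

$$
m_\nu^{k+1}-\sum_{\nu'}\pi_{\nu'}m_{\nu'}^{k+1}+\delta_t+2L\Delta_\nu^k .
$$

At a leaf the cost equals $m_\nu^{k+1}$. Taking expectations and summing over the stages gives

$$
\overline z^{k+1}-\underline z^k\le\sum_{t=1}^{T-1}\big(\delta_t+2L\,\mathbb E_t\Delta_\nu^k\big). \tag{13}
$$

With $\delta_t=0$, this shows that the gap is at most $4LDT$ after Step 0.

*Step 2: variation of the optimal values.* On $X_\nu$, a cut is within $4LD$ of the function that it linearizes. Backward induction shows that, after the first iteration,

$$
0\le Q_\nu-\underline Q_\nu\le4LD\,s\qquad\text{at the nodes of stage }t=T-s.
$$

The function $Q_\nu$ varies by at most $2LD$ on $X_{\nu^-}$. During a phase, the net increase of $m_\nu$ is thus at most $(4s+2)LD\le2^{s+2}LD$. At the root it is at most $G$.

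*Step 3: length of a phase.* Put

$$
\kappa=\max\{1,LD/G\},\qquad B=512\kappa^2,\qquad P=\big\lceil B^{2^{T-1}}/\kappa^2\big\rceil .
$$

Suppose that the phase contains $P+1$ iterations. Let $\theta_t$ be the average of $\mathbb E_t\Delta_\nu^k/D$ over the $P$ corresponding displacements.

The models increase, so $F_\nu^k\le F_\nu^{k+1}+L\Delta_{\nu^-}^k$, where the last term is absent at the root. Apply Lemma 2, sum over $k$, take expectations and use Jensen's inequality. With Step 2, this gives

$$
\theta_1^2\le\frac{1+2^{T+1}}{P},\qquad
\theta_t^2\le\frac1P+2^{s+2}\kappa\Big(\frac{2^{s+2}}P+\theta_{t-1}\Big)\quad(t=T-s\ge2). \tag{14}
$$

We claim that

$$
\theta_{T-s}\le2^{s+4}\kappa\,B^{-2^{s-1}}\qquad(1\le s\le T-1). \tag{15}
$$

For $s=T-1$, this follows from (14) and the definition of $P$. For $s\le T-2$ we have $1/P\le B^{-2^s}$. If (15) holds for $s+1$, then (14) yields

$$
\theta_{T-s}^2\le\big(1+2^{2s+4}\kappa+2^{2s+7}\kappa^2\big)B^{-2^s}\le2^{2s+8}\kappa^2B^{-2^s},
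$$

which is (15) for $s$.

The right-hand side of (15) equals $1/(16\kappa)$ for $s=1$, and it is at least halved each time $s$ increases. So $2LD\sum_t\theta_t\le LD/(4\kappa)\le G/4$. Also $\sum_t\delta_t\le G/4$. Averaging (13), we see that the gap has fallen to $G/2$ within these iterations. A phase therefore has at most

$$
P+1\le2\cdot23^{2^T}\kappa^{2^T-2}
$$

iterations.

*Step 4: total count.* At most $3+\log_2T\le T+2$ phases have $G\ge LD$. Over the remaining phases, the numbers $\kappa^{2^T-2}$ sum to at most $\frac43(LD/\epsilon)^{2^T-2}$. The total number of iterations is thus at most

$$
2(T+5)\,23^{2^T}(LD/\epsilon)^{2^T-2}.
$$

The result follows from $2(T+5)\le4^{2^T-2}$ and $23^{2^T}\le529^{2^T-2}$. □

Propositions 1 and 3 together determine the worst-case complexity of the best level rule, up to an absolute constant in the base. They also show that no other norms improve the exponent uniformly in the dimension.

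At fixed relative accuracy, Proposition 3 gives $2^{O(2^T)}$ iterations. The number of stages needed in Proposition 2 to force $2^{\Omega(n)}$ iterations is therefore optimal up to an additive constant.

### 5.2 Centers at the previous trial points

Suppose now that, from the second iteration on, the center in (2) is the preceding trial point of the same node. This is another option listed in [19]. The level $+\infty$ then keeps a decision unchanged, so the levels can make a node wait for its descendants.

This gives a nested level method. Its order of work resembles the fast-back protocols for ND [8], its exponent is that of the nested stochastic approximation in [12], and the estimate at a single node follows [15]. We include the proof to show that changing the center alone is enough to beat Proposition 1.

After an iteration, let $\overline z_\nu$ be the conditional expected cost of the current decisions at $\nu$ and its descendants. With the updated models, put

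$$
G_\nu=\overline z_\nu-\underline Q_\nu(x_{\nu^-}).
$$

Let $\delta=\epsilon/(2T)$ and $\epsilon_t=2(T-t)\delta$. A node of stage $t$ is *settled* if $G_\nu\le\epsilon_t$. Leaves are always settled.

*Waiting rule* The first iteration uses arbitrary levels. Afterwards, a node *moves*, with $\ell_\nu=m_\nu+\delta$, if it is unsettled and all its descendants are settled. Every other non-leaf node uses $\ell_\nu=+\infty$.

**Proposition 4** *Assume A1–A2, $T\ge2$ and $\epsilon>0$. With Euclidean norms and centers at the previous trial points, the waiting rule reaches $\mathtt{Gap}\le\epsilon$ within $(1+M)^{T-1}$ iterations, where $M=\lfloor320\,T^3(LD/\epsilon)^2\rfloor$.*

*Proof* We first show that a node $\nu$ of stage $t$ moves at most $M$ times while its parent's decision stays constant. During such a period, $F_\nu$ and $m_\nu$ are nondecreasing.

Before a move, the children of $\nu$ are settled. The latest cut therefore gives $F_\nu(x_\nu)\ge\overline z_\nu-\epsilon_{t+1}$ at the old point $x_\nu$. Since $G_\nu>\epsilon_t$,

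$$
F_\nu(x_\nu)-\ell_\nu\ \ge\ G_\nu-\epsilon_t+\delta\ \ge\ \max\{\delta,\;G_\nu/(2T)\}. \tag{16}
$$

Assign the move to class $i\ge0$ if $Q_\nu(x_{\nu^-})-m_\nu\in[i\delta,(i+1)\delta)$. Then $G_\nu\ge i\delta$. Since $F_\nu$ is $2L$-Lipschitz, (16) shows that the move has length at least $\delta\max\{1,i/(2T)\}/(2L)$.

The moves of a class are consecutive. A minimizer of the function $F_\nu$ used in any one of them belongs to the level set of that move and of all earlier moves of the class. Each move is a projection, so it reduces the squared distance to this point by at least its own squared length. The squared lengths in a class thus sum to at most $4D^2$. The number of moves is at most

$$
\frac{16L^2D^2}{\delta^2}\sum_{i\ge0}\max\Big\{1,\frac i{2T}\Big\}^{-2}\le\frac{16L^2D^2}{\delta^2}\,(4T+1)\le320\,T^3\Big(\frac{LD}{\epsilon}\Big)^2 .
$$

Next, once all nodes of a subtree are settled, they remain so while the decision entering the subtree is unchanged. Let $\tau_t$ be the largest number of further iterations needed to settle a subtree rooted at stage $t$, when that decision is held constant. Then $\tau_T=0$.

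The root of the subtree waits at most $\tau_{t+1}$ iterations for its descendants, both initially and after each move, since all its children work simultaneously. Hence

$$
\tau_t\le\tau_{t+1}+M(1+\tau_{t+1}).
$$

It follows that $1+\tau_1\le(1+M)^{T-1}$. When the root of the tree is settled, the gap is at most $\epsilon_1<\epsilon$. □

## 6 Conclusions

Under A1–A2, fixing the stability center in normal-level nested decomposition leads to the worst-case exponent $2^T-2$ for $T\ge3$. No choice of levels or norms lowers it in unrestricted dimension. With the previous trial point as center, the exponent $2(T-1)$ is attainable. The reason for the difference is that a moving center can hold an early decision still. With a fixed center, new cuts keep displacing that decision slightly, and later stages magnify the displacement.

These are worst-case statements, and they are compatible with the good performance of the zero center on the hydrothermal instances of [19]. Our lower bounds use convention (C) and the ordinary backward step, and they do not cover arbitrary convex stability functions. Our upper bounds use the full scenario tree in each iteration and do not cover hard constraints coupling consecutive states. We do not know whether $2(T-1)$ is the best exponent that level rules can attain with centers at the previous trial points.

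## Appendix: Proof of Lemma 1

Since $F\ge0$ on $X$ and $F(au)=0$, the constraint in (3) is $F(x)\le\ell_+:=\max\{\ell,0\}$. If $\ell_+\ge F(0)=a\,p(u)$, the origin is the unique solution.

Otherwise put $a'=a-\ell_+/p(u)\in(0,a]$. The point $a'u$ is feasible, and every feasible $x$ satisfies

$$
p(x)\ge a'p(u). \tag{17}
$$

*Item (a)* Inequality (4) extends by linearity to all points of $X$. For feasible $x$, it follows from (17) that

$$
\|x\|\ge\frac{\langle u,x\rangle}{\|u\|}\ge\|u\|\,\frac{p(x)}{p(u)}\ge\|a'u\| .
$$

So $a'u$ is a solution. It is unique by strict convexity of the squared norm.

*Item (b)* Let $g\in\partial N(u)$. Then $\langle g,\cdot\rangle\le N$ and $\langle g,u\rangle=N(u)\ge\|u\|$. Consequently $\|g\|\le1+\eta$ and

$$
\Big\|g-\frac u{\|u\|}\Big\|^2\le(1+\eta)^2-1 .
$$

The set $V$ is finite and (4) is strict. For $\eta$ small enough, depending only on $u$, $V$ and $p$, we therefore have

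$$
\frac{\langle g,v\rangle}{N(u)}>\frac{p(v)}{p(u)}\qquad\text{for all }v\in V.
$$

Write a feasible point as $x=\alpha u+\sum_v\alpha_vv$ with nonnegative coefficients. By (17),

$$
N(x)\ge\langle g,x\rangle\ge N(u)\,\frac{p(x)}{p(u)}\ge N(a'u).
$$

Equality throughout forces all $\alpha_v$ to vanish and $\alpha=a'$. Hence $a'u$ is the unique solution. □
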